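# Deconvolution on $SO(N)$ with an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random rotation $X$ is observed as $Y=X\varepsilon$. The law of the independent error $\varepsilon$ is conjugation invariant and unknown, and there are no replicates and no sample of errors. Let $N\ge3$, identify opposite matrices when $N$ is even, and let $\kappa$ be the least dimension of a noncentral conjugacy class. If the Fourier coefficients of the error do not vanish, two laws for $X$ cannot be confounded when the product of their carriers has zero $\kappa$-dimensional Hausdorff measure. Here "zero" cannot be replaced by "finite." For Ahlfors regular laws of dimension $0<s<\kappa/2$ and bounded ordinary smooth error densities of order at least $\dim SO(N)+1$, we find the exponent of the minimax rate in a transport distance. Not knowing the error changes this exponent exactly when $s$ is less than the rank of the group. The same results hold for axial data.

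*Key words and phrases.* Blind deconvolution, conjugacy class, Hausdorff measure, identifiability, minimax rate.

## 1. Introduction

A location mixture on the rotation group has a density of the form

$$\int_{SO(N)} f_\varepsilon(x^{-1}y)\,d\mu(x). \tag{1.1}$$

Kim (1998) showed how to estimate the mixing distribution $\mu$ by inverting the Fourier transform of $f_\varepsilon$. Extensions and optimal rates were obtained by Kim and Richards (2001), Kim and Koo (2002) and Koo and Kim (2008). In this work $f_\varepsilon$ is known. Delattre, Hoffmann, Picard and Vareschi (2012) relax that assumption by using a separate noisy observation of the convolution operator.

Kim already remarked on the shortage of tractable error models for rotations. We ask whether a model is needed at all. Suppose only that the error has no preferred direction, so that its law is conjugation invariant. Can $\mu$ be recovered from one sample from (1.1)?

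Some restriction on $\mu$ is unavoidable, since a convolution factor of the error can be moved into the signal. We show that low dimension is enough. This covers finite mixtures, laws on unknown submanifolds of small dimension, and fractal laws. No symmetry, independence or smoothness is imposed on the signal. Noncommutativity is what makes this possible: the error multiplies each Fourier *matrix* of $\mu$ by a single unknown *scalar*.

Write $D$ and $k$ for the dimension and rank of the group, and $\kappa$ for the least dimension of a noncentral conjugacy class. For even $N$ we work up to sign. There are two main results.

1. If the Fourier coefficients of the error are nonzero, $\mu$ is identified among all laws carried by sets of packing dimension less than $\kappa/2$. More generally, the dimensions of two competing laws need only sum to less than $\kappa$. This bound on the sum is sharp for every $N$.

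2. Let $\mu$ be Ahlfors regular of dimension $0<s<\kappa/2$. Let the error have a bounded density whose coefficients decay no faster than a power $\beta\ge D+1$ of the frequency. For transport cost $d^a$ with $0<a\le\min(1,\kappa/2-s)$, and sufficiently large class constants, the minimax risk is
$$n^{-a/\{2\beta-D+2s+(k-s)_+/2\}+o(1)}.$$
If the error law is known, the term $(k-s)_+/2$ disappears.

The closest earlier results are Euclidean. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) identify mixtures of two or three translates of an unknown symmetric density. Delaigle and Hall (2016) recover suitably irregular laws from their phase function. Gassiat, Le Corff and Lehéricy (2022) treat unknown errors with independent blocks of coordinates and signals with dependent blocks. In that model, Capitao-Miniconi, Gassiat and Lehéricy (2023) estimate singular laws at nearly optimal logarithmic rates. The last two papers continue the characteristic function analytically from the origin, which has no counterpart for the discrete spectrum of $SO(N)$. We know of no earlier single-sample result on $SO(N)$ with a nonparametric unknown error.

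Our argument is geometric. Suppose $\mu$ and $\mu'$ explain the same data. Draw one point from each, and then draw an isometry at random among those of a suitable family that take the first point to the second. The law of this isometry does not change when $\mu$ and $\mu'$ are exchanged. In low dimension the isometry almost surely reveals the point from which it was drawn, and hence $\mu=\mu'$.

Section 2 fixes notation and Section 3 states the main results. Section 4 treats $SO(3)$, random walk errors whose coefficients may vanish, and discrete mixtures. Section 5 discusses limitations and sources. Proofs are in Section 6 and the Appendix.

## 2. Preparation

Let $N\ge3$. We treat two kinds of sample space $M$ together.

*Rotations.* Here $M=SO(N)$ for odd $N$ and $M=SO(N)/\{\pm I\}$ for even $N$. The quotient is necessary because $X\varepsilon=(-X)(-\varepsilon)$. The group $G=M\times M$ acts by left and right multiplication. The metric $d$ comes from the inner product $-\frac12\operatorname{tr}AB$, and the base point is $o=I$.

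*Axes.* Here $M=S^{N-1}/\{\pm1\}$ and $G=SO(N)$. The metric $d$ is the angle between axes, and $o$ is any fixed axis.

Let $K\subset G$ be the stabilizer of $o$. Let $\kappa$ be the least dimension of a $K$-orbit other than $\{o\}$; for rotations these orbits are the conjugacy classes. The dimension $D$, the rank $k$ and $\kappa$ are as follows.

| $M$ | $D$ | $k$ | $\kappa$ |
|---|---|---|---|
| rotations, $N$ odd | $N(N-1)/2$ | $(N-1)/2$ | $N-1$ |
| rotations, $N$ even | $N(N-1)/2$ | $N/2$ | $\min\{2N-4,\ k(k-1)\}$ |
| axes | $N-1$ | $1$ | $N-2$ |

Invariant measures have mass one, and $\|\cdot\|$ is the $L^2$ norm. We write $u\ll v$ if $u\le Cv$ with $C$ depending only on $M$ and on the fixed parameters of the statement. We write $u\asymp v$ if $u\ll v\ll u$.

### 2.1. Fourier analysis

Complex $L^2(M)$ is the orthogonal sum of inequivalent irreducible $G$-spaces $V_j$, $j\in J$.

For rotations, $j=(j_1,\dots,j_k)$ is a signature, with even sum if $N$ is even, and $V_j$ is spanned by the entries of the representation $U_j$. We write $d_j$ and $\chi_j$ for the degree and character of $U_j$. For axes, $V_j$ consists of the spherical harmonics of even degree $j=j_1$. Put
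$$\langle j\rangle=1+j_1,\qquad J_m=\{j\in J:j_1\le m\},\qquad D_j=\dim V_j .$$
The projection of a measure on $V_j$ is
$$P_j\mu(y)=D_j\int\varphi_j(y,x)\,d\mu(x),\qquad |\varphi_j|\le\varphi_j(x,x)=1 .$$
For rotations, $D_j=d_j^2$ and $\varphi_j(y,x)=\chi_j(yx^{-1})/d_j$. For axes, $\varphi_j$ is a normalized Gegenbauer polynomial. In both cases
$$\int_K\varphi_j(hy,y')\,dh=\varphi_j(y,o)\,\varphi_j(o,y'). \tag{2.1}$$
The following estimates are proved in the Appendix.

**Lemma 2.1.** *For $m\ge1$, $\tau>0$ and $j\in J_m$, we have $\#J_m\ll m^k$, $D_j\ll m^{D-k}$, and*
$$\#\{i\in J_m:D_i\le\tau m^{D-k}\}\ll\tau^{1/(D-k)}m^k, \tag{2.2}$$
$$D_j^{1/2}|\varphi_j(x,y)|\ll m^{(D-k)/2}\{1+m\,d(x,y)\}^{-\kappa/2}. \tag{2.3}$$

Let $Q_m=\sum_{j\in J_m}P_j$, with range $\mathcal V_m$. For $v\in\mathcal V_m$ and $A$ in the Lie algebra of $G$,
$$\|v\|_\infty\ll m^{D/2}\|v\|,\qquad \Big|\frac{d^q}{dt^q}v(e^{tA}x)\Big|\le(Cm|A|)^q\|v\|_\infty . \tag{2.4}$$
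The first bound holds because $\dim\mathcal V_m\ll m^D$. The second is Bernstein's inequality for an exponential sum with frequencies $\ll m|A|$. Geodesics of $M$ are curves of the form $e^{tA}x$.

## 3. The deconvolution problem and main results

The signal $X$ has law $\mu$. Given $X=x$, the observation $Y$ has law $\nu(x,\cdot)$. An *error* always means a Markov kernel $\nu$ that is isotropic:
$$\nu(hx,hA)=\nu(x,A),\qquad h\in G .$$
For rotations this says that $Y=X\varepsilon$ with $\varepsilon$ independent of $X$ and conjugation invariant. For axes it says that $Y$ is scattered symmetrically about $X$, with a fixed law for the angle.

By Schur's lemma, the law $\mu\nu$ of $Y$ satisfies
$$P_j(\mu\nu)=\gamma_jP_j\mu,\qquad |\gamma_j|\le\gamma_0=1. \tag{3.1}$$
We call the $\gamma_j$ the coefficients of $\nu$. Both $\mu$ and $\nu$ are unknown.

### 3.1. Identifiability and stability

Let $\mathcal H^\kappa$ denote $\kappa$-dimensional Hausdorff measure on $M\times M$.

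**Theorem 3.1.** *Let the probability measures $\mu,\mu'$ be carried by Borel sets $F,F'$ with*
$$\mathcal H^\kappa(F\times F')=0. \tag{3.2}$$
*If $\mu\nu=\mu'\nu'$ for errors $\nu,\nu'$, and no coefficient of $\nu$ vanishes, then $\mu=\mu'$. For every $M$ the conclusion can fail if (3.2) is replaced by $\mathcal H^\kappa(F\times F')<\infty$.*

Condition (3.2) holds if the Hausdorff dimension of $F$ and the packing dimension of $F'$ sum to less than $\kappa$; see Mattila (1995), Theorem 8.10.

For quantitative results, let $\mathcal A(s,L)$ be the class of Ahlfors regular laws, defined by
$$L^{-1}r^s\le\mu\{y:d(x,y)\le r\}\le Lr^s,\qquad x\in\operatorname{supp}\mu,\quad 0<r\le1 .$$
Examples, for suitable $L$, are densities bounded above and below on compact $s$-dimensional submanifolds. For $s=0$ the class consists of the finite mixtures with weights at least $1/L$, with no separation condition.

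Since $\gamma_j$ is unknown, the data speak only about the line spanned by $P_j\mu$. We therefore put
$$\Delta_j(\mu,\mu')=\min_{c\in\mathbf C}\|P_j\mu-cP_j\mu'\|,\qquad \delta_m^2=m^{s-D}\sum_{j\in J_m}\Delta_j^2 .$$
The loss is the transport distance with cost $d^a$,
$$W_a(\mu,\mu')=\sup\Big\{\int\phi\,d(\mu-\mu'):\ |\phi(x)-\phi(y)|\le d(x,y)^a\Big\},$$
where
$$s\ge0,\qquad 0<a\le1,\qquad s+a\le\kappa/2. \tag{3.3}$$
Every $0\le s<\kappa/2$ is allowed for some $a$. The usual Wasserstein distance $W_1$ is allowed when $s\le\kappa/2-1$.

**Theorem 3.2.** *Assume (3.3) and put $\theta=2/(D-k+2)$. For $\mu,\mu'\in\mathcal A(s,L)$ we have $\delta_l\ll1$ and*
$$W_a(\mu,\mu')\ll\sum_{l=1,2,4,\dots}l^{-a}(\log 2l)^{1/2}\,\delta_l^{\theta}.$$

### 3.2. Rates of convergence

Let $\mathcal E(\beta,B)$ be the class of errors that have a density $\nu(x,y)\le B$ and satisfy
$$|\gamma_j|\ge B^{-1}\langle j\rangle^{-\beta},\qquad j\in J. \tag{3.4}$$
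Kim's condition $|\gamma_j|^{-1}\ll d_j^u$ implies (3.4), for some $B$, whenever $\beta\ge u(D-k)/2$.

Here are examples for $\beta>D$. Define $\bar j$ by $V_{\bar j}=\overline{V_j}$, so that $\langle\bar j\rangle=\langle j\rangle$. Given signs $e_j=e_{\bar j}\in\{\pm1\}$, put
$$\nu_e(x,y)=1+c_0\sum_{j\ne0}e_j\langle j\rangle^{-\beta}D_j\varphi_j(y,x),\qquad c_0\sum_{j\ne0}\langle j\rangle^{-\beta}D_j=\tfrac12 . \tag{3.5}$$
All these kernels lie in $\mathcal E(\beta,B)$ when $B\ge\max(3/2,1/c_0)$.

We now define an estimator from a sample $Y_1,\dots,Y_n$. Put
$$H_m=m^s(\log n)^{D+1},\qquad t_m=\{H_m+(m^kH_m)^{1/2}\}\,\frac{\log n}{n}.$$
Call $m$ *admissible* if it is a power of two and $m^DH_m\le n$. For such $m$, Lemma 6.5 provides a finite set $\mathcal N_m\subset\mathcal A(s,L)$ and a map $\pi_m:\mathcal A(s,L)\to\mathcal N_m$ with
$$\|Q_m(\mu-\pi_m\mu)\|\le1/n,\qquad \log\#\mathcal N_m\ll H_m. \tag{3.6}$$

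Let $Z_1,Z_2$ be the images under $Q_m$ of the empirical measures of the two halves of the sample. Let $\Pi_{\mu'}$ be the orthogonal projection on the span of $\{P_j\mu':j\in J_m\}$, and put
$$S_m(\mu')=\operatorname{Re}\langle\Pi_{\mu'}Z_1,Z_2\rangle .$$
*Accept* $\mu'\in\mathcal A(s,L)$ if
$$S_m(\pi_m\mu')\ge\max_{\mathcal N_m}S_m-t_m\quad\text{for every admissible }m .$$
Acceptance depends only on the tuple $(\pi_m\mu')_m$, which takes finitely many values. Fix a list with one representative of each value. The estimator $\hat\mu_n$ is the first accepted member of the list, or its first member if none is accepted. It uses $s$ and $L$, but nothing about the error, not even $\beta$ or $B$.

Define
$$\Lambda_0=2\beta-D+2s,\qquad \Lambda=\Lambda_0+\tfrac12(k-s)_+ .$$

**Theorem 3.3.** *Assume (3.3) and $\beta\ge D+1$. Then, as $n\to\infty$,*
$$\sup_{\nu\in\mathcal E(\beta,B)}\ \sup_{\mu\in\mathcal A(s,L)}E\,W_a(\hat\mu_n,\mu)\ll n^{-a/\Lambda}(\log n)^{3/2}.$$

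Over the same classes, the minimax risks with unknown and with known error are
$$\mathcal R_n=\inf_{\hat\mu}\sup_\nu\sup_\mu E\,W_a(\hat\mu,\mu),\qquad \mathcal R_n^0=\sup_\nu\inf_{\hat\mu}\sup_\mu E\,W_a(\hat\mu,\mu).$$

**Theorem 3.4.** *Assume (3.3), $s>0$ and $\beta\ge D+1$, and let $L$ and $B$ be sufficiently large. There is a constant $C$ such that, as $n\to\infty$,*
$$n^{-a/\Lambda}e^{-C\sqrt{\log n}}\ll\mathcal R_n\ll n^{-a/\Lambda}(\log n)^{3/2},$$
$$n^{-a/\Lambda_0}e^{-C\sqrt{\log n}}\ll\mathcal R^0_n\ll n^{-a/\Lambda_0}(\log n)^{3/2}.$$

The change at $s=k$ reflects a count of parameters. At resolution $1/m$ the signal has about $m^s$ of them, and the error has about $m^k$. For rotations with odd $N$ we have $\kappa/2=k$, so there is always a price for not knowing the error. For rotations with even $N\ge8$, and for axes with $N\ge5$, both regimes occur.

## 4. Applications and examples

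### 4.1. The critical dimension on $SO(3)$

Consider axes in $\mathbf R^N=U\oplus U^\perp$ with $\dim U=N/2$. Let $\mu$ and $\mu'$ be uniform on the axes of $U$ and of $U^\perp$. Both are Ahlfors regular of dimension exactly $\kappa/2$.

An $O(U)\times O(U^\perp)$-invariant element of $V_j$ is a multiple of the orthogonal polynomial of degree $j/2$ in $t=|x_U|^2-|x_{U^\perp}|^2$. Exchanging $U$ and $U^\perp$ reverses the sign of $t$, so
$$P_j\mu'=(-1)^{j/2}P_j\mu .$$
Hence $\mu\nu_e=\mu'\nu_{e'}$ for $e_j=1$ and $e_j'=(-1)^{j/2}$. The restriction $s<\kappa/2$ is therefore necessary for axes when $N$ is even.

Unit quaternions identify $SO(3)$ with the axes of $\mathbf R^4$, so the critical dimension on $SO(3)$ is exactly one. The example confounds the rotations about the vertical with the half turns about horizontal axes. Both sets are closed geodesics, and every ambiguity between curves involves such a geodesic.

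**Proposition 4.1.** *Let $\mu,\mu'$ be laws on $SO(3)$ carried by countably many embedded $C^1$ arcs. Suppose that $\mu$ gives mass zero to every closed geodesic. If $\mu\nu=\mu'\nu'$ and no coefficient of $\nu$ vanishes, then $\mu=\mu'$.*

### 4.2. Random walk errors

Following Rosenthal (1994), Kim considered a product of $p$ independent errors, each uniform on the conjugacy class of a rotation $t$. Then $\gamma_j=\{\chi_j(t)/d_j\}^p$. These coefficients can vanish, as they do on $SO(3)$ for the angle $2\pi/3$ and $j=1$. Fourier inversion then fails even if the error is known. Regular signals of low dimension remain identifiable.

**Proposition 4.2.** *Let $\mu,\mu'\in\mathcal A(s,L)$ with $s<\kappa/2$, and let $\mu\nu=\mu'\nu'$. If*
$$\operatorname{dist}\big(j,\{i\in J:\gamma_i\ne0\}\big)=o(\langle j\rangle)\quad\text{as }\langle j\rangle\to\infty, \tag{4.1}$$
*then $\mu=\mu'$. The random walk errors satisfy (4.1) for every $N$, $t$ and $p$.*

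### 4.3. Discrete mixtures and empirical Bayes

For discrete signals, the errors that can be removed have a complete description.

**Proposition 4.3.** *Exclude rotations with $N=4$. If $\nu$ has infinitely many nonzero coefficients, $\mu$ and $\mu'$ are purely atomic, and $\mu\nu=\mu'\nu'$, then $\mu=\mu'$. If $\nu$ has only finitely many nonzero coefficients, there are distinct finitely supported laws with $\mu\nu=\mu'\nu$.*

Thus, for any nonpolynomial isotropic component distribution, the number, locations and weights of the components are identified without knowing that distribution.

In the empirical Bayes reading of (1.1), $\mu$ is the prior. Once it is identified, (3.1) determines $\gamma_j$ wherever $P_j\mu\ne0$. This holds for all $j$ if, for instance, one atom has mass above $1/2$. The marginal law of $Y$ then determines the likelihood and the posterior as well.

## 5. Discussion

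The results require isotropic errors, and they concern singular signals rather than densities on $M$. The bound $\kappa$ on the sum of two dimensions is always sharp. The bound $\kappa/2$ on a common dimension is shown to be sharp only for $SO(3)$ and for axes with even $N$. In the other cases, Theorem 3.1 places the threshold for laws of dimension at most $s$ between $\kappa/2$ and $\kappa$. We do not determine the rate for $\beta<D+1$, and we make no claim that $\hat\mu_n$ can be computed quickly.

Several ingredients come from other subjects. Attaching to a pair of points the isometries that carry one to the other is the device of Elekes and Sharir (2011), used for measures by Greenleaf, Iosevich, Liu and Palsson (2015). The covering argument for Theorem 3.1 is of the kind used to prove almost sure injectivity of random maps; see Barański, Gutman and Śpiewak (2020). Inequality (6.3) parallels the bound of Mattila (1987) on spherical averages. The lower bound uses Prouhet–Thue–Morse signs and the second moment method for random signs described by Ingster and Suslina (2003).

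## 6. Proofs

### 6.1. Random isometries

Put $\iota x=x^{-1}$ for rotations and $\iota x=x$ for axes. Let $\Gamma=G\iota$, regarded as a copy of $G$ with Haar probability $dg$. Its elements act isometrically on $M$. Moreover $v\circ g\in\overline{V_j}$ whenever $v\in V_j$ and $g\in\Gamma$.

For $z=(x,x')$ let $\Gamma_z=\{g\in\Gamma:gx=x'\}$. If $b,b'\in G$ satisfy $bo=\iota x$ and $b'o=x'$, then $\Gamma_z=b'Kb^{-1}\iota$. This set has a uniform law, which is the conditional law of $g$ given $gx=x'$. For a signed measure $\omega$ on $M\times M$, let $R\omega$ be the mixture of these uniform laws with respect to $\omega$.

We shall smooth $R\omega$. Fix a bi-invariant Riemannian distance $d_G$ and a smooth function $\zeta\ge0$ with small support, equal to one near zero. For $l\ge1$, let $\zeta_l(h)$ be the probability density on $G$ proportional to $\zeta(l\,d_G(h,\mathrm{id}))$. The support of $\zeta$ is taken so small that elements of $\operatorname{supp}\zeta_l$ move points of $M$ by at most $1/l$. Since $\zeta_l$ is central and symmetric, the operators
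$$T_l\Phi(g)=\int\Phi(hg)\zeta_l(h)\,dh$$
are self-adjoint and commute.

Let $\eta_l(x,\cdot)$ be the density of $hx$ when $h$ has density $\zeta_l$. It is an isotropic kernel, vanishing for $d(x,y)>1/l$. Since $h\mapsto hx$ is a submersion, $\eta_l(x,y)\gg l^D$ for $d(x,y)\le c/l$, with some $c>0$. The Casimir eigenvalue on $V_j$ is $\asymp\langle j\rangle^2$ for $j\ne0$, and derivatives of $\zeta_l$ of order $p$ have $L^1$ norm $O(l^p)$. So the coefficients of $\eta_l$ satisfy
$$|\hat\eta_l(j)|\le C_p(1+\langle j\rangle/l)^{-p}\quad\text{for every }p. \tag{6.1}$$

If $g$ is uniform on $\Gamma_z$, the law of $hg$ is right invariant under the stabilizer of $x$, and $hgx$ has density $\eta_l(x',\cdot)$. Hence $\zeta_l*R\omega$ has density
$$R_l\omega(g)=\int\eta_l(x',gx)\,d\omega(x,x'). \tag{6.2}$$

**Lemma 6.1.** *If $g$ is uniform on $\Gamma_{(x,x')}$ and $w\ne x$, then for all $w'$ and $r>0$,*
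$$P\{d(gw,w')\le r\}\ll\{r/d(x,w)\}^\kappa .$$

*Proof.* Put $\rho=d(x,w)$. We have $d(gw,w')=d(hy,y')$ with $h$ uniform on $K$, for fixed points $y,y'$ with $d(o,y)=\rho$. We may assume $r\le\min(c,\rho/2)$. The event is then empty unless $d(o,y')\ge\rho/2$. Take $l=c/r$. By (2.1),
$$l^DP\{d(hy,y')\le r\}\ll E\,\eta_l(y',hy)=\sum_j\hat\eta_l(j)D_j\varphi_j(y,o)\varphi_j(o,y').$$
Sum over $J_l$ and the shells $J_{2^{i+1}l}\setminus J_{2^il}$, using (2.3) and (6.1). The result is $\ll l^D(l\rho)^{-\kappa}$. □

From now on $\omega=\mu\otimes\mu'-\mu'\otimes\mu$.

**Lemma 6.2.** *For any probability measures $\mu,\mu'$,*
$$\|R_l(\mu\otimes\mu')\|^2=\sum_j|\hat\eta_l(j)|^2\,\frac{\|P_j\mu\|^2\|P_j\mu'\|^2}{D_j},\qquad \|R_l\omega\|^2\le4\sum_j|\hat\eta_l(j)|^2\,\frac{\Delta_j^2\,\|P_j\mu'\|^2}{D_j}.$$

*Proof.* For $v,v'\in V_j$ define the bilinear form $[v,v'](g)=\int v(x)v'(gx)\,dx$. If $g=h\iota$, it equals $\langle v'\circ h,\overline{v\circ\iota}\rangle$, a matrix coefficient of $V_j$. By Schur orthogonality its squared norm is $\|v\|^2\|v'\|^2/D_j$, and different $j$ give orthogonal functions.

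Expand $\eta_l$ in (6.2). Since $(P_j\mu')\circ g\in\overline{V_j}$,
$$R_l(\mu\otimes\mu')=\sum_j\hat\eta_l(j)\,[P_j\mu,P_j\mu'] .$$
This proves the identity. For the inequality, write $P_j\mu=cP_j\mu'+u$ with $\|u\|=\Delta_j$. Then
$$[P_j\mu,P_j\mu']-[P_j\mu',P_j\mu]=[u,P_j\mu']-[P_j\mu',u].\qquad\square$$

**Proof of Theorem 3.1.** By (3.1), every $\Delta_j$ is zero. Lemma 6.2 gives $R_l\omega=0$ for all $l$, so
$$R(\mu\otimes\mu')=R(\mu'\otimes\mu).$$
Glue the two constructions along this common law. We obtain random variables $(X,X')\sim\mu\otimes\mu'$, $(W,W')\sim\mu'\otimes\mu$ and $g$ such that $gW=W'$, and $g$ is uniform on $\Gamma_{(X,X')}$ given $(X,X')$. We show that $W=X$ almost surely.

By inner regularity we may take $F,F'$ to be $\sigma$-compact, which makes the events below measurable. Condition on $(X,X')=z=(x,x')$. Since $g$ is an isometry, $(W,W')$ lies in
$$\mathcal S_z=\{(w,w')\in F'\times F:\ d(w,x)=d(w',x')\},$$
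and $\mathcal H^\kappa(\mathcal S_z)=0$.

Fix $\rho,\epsilon>0$. Cover the part of $\mathcal S_z$ where $d(w,x)\ge\rho$ by balls with centres $(w_i,w_i')$ in that part and radii $r_i$ such that $\sum r_i^\kappa<\epsilon$. If $gw=w'$ for a point of the $i$th ball, then $d(gw_i,w_i')\le2r_i$. By Lemma 6.1, this happens for some $i$ with probability $\ll\epsilon\rho^{-\kappa}$. Let $\epsilon\to0$ and then $\rho\to0$. Thus $W=X$ almost surely, and $\mu'=\mu$.

For the last assertion, let $\nu(o,\cdot)$ put mass $2/3$ at $o$ and spread mass $1/3$ uniformly over a $K$-orbit of dimension $\kappa$. Then $|\gamma_j|\ge1/3$. Let $\mu$ be the point mass at $o$, let $\mu'=\mu\nu$, and let $\nu'$ be the identity kernel. The product of the supports has finite $\mathcal H^\kappa$ measure, and $\mu\nu=\mu'\nu'$. □

### 6.2. Stability

Let $\mu,\mu'\in\mathcal A(s,L)$ and assume (3.3). Put
$$\Sigma_m=m^{2s-D}\sum_{j\in J_m}\Delta_j^2\,\|P_j\mu'\|^2/D_j .$$

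**Lemma 6.3.** *For $j\in J_m$,*
$$\|P_j\mu\|^2\ll D_j^{1/2}m^{(D-k)/2-s}\ll m^{D-k-s}. \tag{6.3}$$
*Moreover $\delta_m\ll1$, $\Sigma_m\ll\delta_m^{2\theta}$, and*
$$\|R_l(\mu\otimes\mu')\|\ll l^{D/2-s},\qquad \|R_l\omega\|\ll l^{D/2-s}\sum_{i\ge0}4^{-i}\,\Sigma_{2^il}^{1/2}. \tag{6.4}$$

*Proof.* Since $s<\kappa/2$, summation over dyadic distances gives
$$\iint\{1+m\,d(x,y)\}^{-\kappa/2}\,d\mu(x)\,d\mu(y)\ll m^{-s}.$$
As $\|P_j\mu\|^2=D_j\iint\varphi_j\,d\mu\,d\mu$, (2.3) yields (6.3). Since $\Delta_j\le\|P_j\mu\|$, it follows that $\delta_m\ll1$, and that each $j$ contributes $O(m^{-k})$ to $\Sigma_m$.

Use the last bound and (2.2) for the indices with $D_j\le\tau m^{D-k}$. For the other indices, (6.3) gives $\|P_j\mu'\|^2/D_j\ll\tau^{-1/2}m^{-s}$. Therefore
$$\Sigma_m\ll\tau^{1/(D-k)}+\tau^{-1/2}\delta_m^2 .$$
Optimizing in $\tau$ gives $\Sigma_m\ll\delta_m^{2\theta}$. Finally, (6.4) follows from Lemma 6.2, (6.1) and (6.3) by summation over dyadic shells. □

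Let $F=\operatorname{supp}\mu\cup\operatorname{supp}\mu'$. The points from which $g$ could have been drawn, to precision $r$, form the set
$$A_r(g)=\{x\in F:d(gx,F)\le r\}.$$
Let $w_r(g)$ be its diameter, taken to be zero if the set is empty.

**Lemma 6.4.** *For $0<r\le3$, the set $\{g:A_r(g)\ne\emptyset\}$ has measure $\ll r^{D-2s}$, and*
$$\int w_r(g)^{2a}\,dg\ll r^{D-2s+2a}\log(2+1/r).$$

*Proof.* Let $\{x_p\}$ be a maximal $r$-separated subset of $F$. By regularity it has $\ll r^{-s}$ points, and $\ll(\rho/r)^s$ of them lie in any ball of radius $\rho\ge r$. Let
$$C_{pp'}=\{g:d(gx_p,x_{p'})\le3r\}.$$
This set has measure $\ll r^D$, because $gx_p$ is uniform on $M$. If $x\in A_r(g)$ and $d(x,x_p)\le r$, then $g\in C_{pp'}$ for some $p'$. This proves the first assertion, and shows that
$$w_r^{2a}\le\sum_{p,p',q,q'}\{d(x_p,x_q)+2r\}^{2a}\,\mathbf 1_{C_{pp'}\cap C_{qq'}} .$$

Consider the terms with $\rho\le d(x_p,x_q)+r<2\rho$. They vanish unless $d(x_{p'},x_{q'})\le d(x_p,x_q)+6r$. So there are $\ll r^{-2s}(\rho/r)^{2s}$ nonzero terms. Conditioning on $gx_p$ and applying Lemma 6.1 shows that each intersection has measure $\ll r^D(r/\rho)^\kappa$. The integral is therefore
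$$\ll r^{D-2s+2a}\sum_{\rho=r,2r,4r,\dots}(\rho/r)^{2s+2a-\kappa}.$$
There are $O(\log(2+1/r))$ values of $\rho$, and each summand is at most one by (3.3). □

**Proof of Theorem 3.2.** Let $\phi$ be a test function for $W_a$, with $\phi(o)=0$. Choose measurably a minimizer $x(g)$ of $d(gx,F)$ over $x\in F$. It belongs to $A_r(g)$ whenever that set is nonempty. Put
$$\Phi(g)=\phi(x(g)),\qquad I_l=\int\Phi\,R_l\omega\,dg .$$

If $x,x'\in F$ and $\eta_l(x',gx)\ne0$, then $|\Phi(g)-\phi(x)|\le w_{1/l}(g)^a$. Also $\int\eta_l(x',gx)\,dg=1$. Hence (6.2), Lemma 6.4 and (6.4) give
$$\Big|I_l-\int\phi\,d(\mu-\mu')\Big|\le\|w_{1/l}^a\|\,\|R_l(\mu\otimes\mu'+\mu'\otimes\mu)\|\ll l^{-a}(\log2l)^{1/2}. \tag{6.5}$$

Next, since $T_lR_{2l}=T_{2l}R_l$,
$$I_{2l}-I_l=\int(\Phi-T_l\Phi)\,R_{2l}\omega\,dg-\int(\Phi-T_{2l}\Phi)\,R_l\omega\,dg .$$
Both integrands vanish unless $A_{1/l}(g)\ne\emptyset$. For such $g$, let $h$ move points by at most $1/l$. Then $A_{2/l}(hg)$ is nonempty and contained in $A_{3/l}(g)$. Both $x(g)$ and $x(hg)$ therefore lie in $A_{3/l}(g)$, so
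$$|\Phi(hg)-\Phi(g)|\le w_{3/l}(g)^a .$$
The Cauchy–Schwarz inequality, Lemma 6.4 and (6.4) now yield
$$|I_{2l}-I_l|\ll l^{-a}(\log2l)^{1/2}\sum_{i\ge0}4^{-i}\,\Sigma_{2^il}^{1/2}.$$
Since $\Phi$ is bounded, $|I_1|\ll\|R_1\omega\|$ obeys the same bound with $l=1$. Sum over $l=1,2,4,\dots$ and use (6.5). The theorem follows from $\sum_i2^{ia}4^{-i}<\infty$ and $\Sigma_l\ll\delta_l^{2\theta}$. □

### 6.3. Upper bounds

**Lemma 6.5.** *For large $n$ and $1\le m\le n$, there are $\mathcal N_m$ and $\pi_m$ satisfying (3.6).*

*Proof.* Partition $M$ into the Voronoi cells of a maximal $1/m$-separated set. The support of $\mu\in\mathcal A(s,L)$ meets $\ll m^s$ cells.

Put $q=\lceil\log n\rceil$, and let $v\in\mathcal V_m$ have norm one. By (2.4), on each cell $v$ differs from its Taylor polynomial of degree $q$ in normal coordinates by
$$\ll m^{D/2}C^{q+1}/(q+1)!=o(1/n).$$
By Carathéodory's theorem, the restriction of $\mu$ to a cell has the same moments up to order $q$ as a positive measure with $O(q^D)$ atoms in the closed cell. Making these replacements changes $Q_m\mu$ by $o(1/n)$.

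Round all locations and weights to precision $n^{-C'}$, with $C'$ large. By (2.4) the further change is $o(1/n)$. The logarithm of the number of possible results is $\ll m^sq^D\log n\ll H_m$. For each result that occurs, select one member of $\mathcal A(s,L)$ that produces it. These members form $\mathcal N_m$ and define $\pi_m$. □

We use Talagrand's inequality in the following form; see Bousquet (2002). Let $Z$ be the supremum of centred sample means over a separable class of real functions with variances at most $\sigma^2$ and absolute values at most $U$. Then, with probability at least $1-e^{-x}$,
$$Z\le2EZ+C\big(\sigma\sqrt{x/n}+Ux/n\big).$$

**Proof of Theorem 3.3.** Fix an admissible $m$. Put $f=Q_m(\mu\nu)$, $\xi_i=Z_i-f$ and $x=\log\#\mathcal N_m+3\log n$, so that $x\ll H_m$.

Let $\Pi$ project on a fixed $p$-dimensional subspace of $\mathcal V_m$. The density of $Y$ is at most $B$, so $E\|\Pi\xi_i\|^2\ll p/n$. Apply Talagrand's inequality to the real parts of the unit vectors of this subspace, with $\sigma^2\le B$ and $U\ll m^{D/2}$. As $m^DH_m\le n$, we get
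$$\|\Pi\xi_i\|^2\ll(p+H_m)/n \tag{6.6}$$
with probability at least $1-e^{-x}$.

For $\mu'\in\mathcal N_m$ let $u=f-\Pi_{\mu'}f$. Its squared norm is
$$\mathcal L_m(\mu')=\sum_{j\in J_m}|\gamma_j|^2\Delta_j(\mu,\mu')^2 .$$
The quantity $S^*=\operatorname{Re}\langle f,f+\xi_1+\xi_2\rangle$ does not depend on $\mu'$, and
$$S_m(\mu')-S^*+\mathcal L_m(\mu')=-\operatorname{Re}\langle u,\xi_1+\xi_2\rangle+\operatorname{Re}\langle\Pi_{\mu'}\xi_1,\xi_2\rangle .$$
By (6.6) for the line spanned by $u$, the first term on the right has modulus at most $\|u\|^2/2+O(H_m/n)$. For the second, apply (6.6) to $\Pi_{\mu'}\xi_1$, and then, conditionally on the first half of the sample, to the line spanned by $\Pi_{\mu'}\xi_1$. This bounds it by $O(\{(m^k+H_m)H_m\}^{1/2}/n)$.

By a union bound, outside an event of probability $O(n^{-2})$,
$$|S_m(\mu')-S^*+\mathcal L_m(\mu')|\le\tfrac12\mathcal L_m(\mu')+O(t_m/\log n)$$
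for all admissible $m$ and all $\mu'\in\mathcal N_m$. By (3.6), $\mathcal L_m(\pi_m\mu)\le n^{-2}$. For large $n$ it follows that $\mu$ is accepted, and that
$$\mathcal L_m(\pi_m\hat\mu_n)\le3t_m\quad\text{for all admissible }m .$$

Now take a power of two with $m^\Lambda\asymp n/(\log n)^{D+2}$. It is admissible for large $n$, because $\Lambda\ge D+2+2s$. It also satisfies $m^{2\beta-D+s}t_m\ll1$. By (3.4), the pair $(\mu,\pi_m\hat\mu_n)$ has
$$\delta_l^2\ll l^{2\beta-D+s}t_m\ll(l/m)^{2\beta-D+s},\qquad l\le m .$$
Since $\beta\ge D+1$,
$$\tfrac12\theta(2\beta-D+s)\ge\frac{D+2}{D-k+2}>1\ge a .$$
Using $\delta_l\ll1$ for $l>m$, Theorem 3.2 gives
$$W_a(\mu,\pi_m\hat\mu_n)\ll m^{-a}(\log n)^{1/2}.$$
By (3.6), the pair $(\hat\mu_n,\pi_m\hat\mu_n)$ satisfies the same bounds. The triangle inequality and $a(D+2)\le\Lambda$ complete the proof, as $W_a$ is bounded on the exceptional event. □

**Proof of Theorem 3.4: upper bounds.** Only $\mathcal R_n^0$ remains. Take $m^{\Lambda_0}\asymp n/(\log n)^{D+2}$, and let $\tilde\mu$ minimize $\|Z_1-Q_m(\mu'\nu)\|^2$ over $\mu'\in\mathcal N_m$. With $u=Q_m(\mu\nu-\mu'\nu)$, the criterion equals
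$$\|\xi_1\|^2+2\operatorname{Re}\langle u,\xi_1\rangle+\|u\|^2 .$$
Apply (6.6) to each $u$ and compare with $\pi_m\mu$. With probability $1-O(n^{-2})$, the minimizer satisfies $\mathcal L_m(\tilde\mu)\le\|u\|^2\ll H_m/n$. The last paragraph of the preceding proof applies with $H_m/n$ in place of $t_m$. □

### 6.4. Lower bounds

**Proof of Theorem 3.4: lower bounds.** *The signals.* Choose a bi-Lipschitz embedding $\psi:[0,1]^D\to M$ of the form
$$\psi(x)=e^{x_DA}\psi_0(x_1,\dots,x_{D-1}),$$
where $\psi_0$ is a small hypersurface transversal to the flow $e^{tA}$. Put $\lambda=2^{-D/s}<1/2$. Let $\sigma$ be the law of $\psi(x)$ when
$$x_p=(1-\lambda)\sum_{t\ge0}b_{p,t}\lambda^t$$
and the $b_{p,t}$ are independent fair bits. This Cantor measure is Ahlfors regular of dimension $s$. Fixing the bits with $t<i$ divides its support into $\lambda^{-is}$ cells of level $i$, at mutual distances $\gg\lambda^i$.

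Let $m=\lambda^{-i}\le n$, to be chosen later, and let $q=\lceil C_1\sqrt{\log n}\,\rceil$. Let $\tau$ assign a sign to each of the $m^s$ cells of level $i$. Put
$$w=\prod_{t=i}^{i+q-1}(-1)^{b_{D,t}},\qquad \mu_\tau=(1+\tfrac12\tau w)\,\sigma .$$
All the $\mu_\tau$ belong to $\mathcal A(s,L)$ for one fixed $L$.

These laws have almost the same low frequencies. Let $v\in\mathcal V_m$. Averaging $vw$ over the $q$ bits in $w$ produces a $q$-fold difference of $v$ along the flow, with steps at most $\lambda^i,\dots,\lambda^{i+q-1}$. By (2.4),
$$\Big|\int v\,d(\mu_\tau-\sigma)\Big|\ll C^q\lambda^{q(q-1)/2}m^{D/2}\|v\| .$$
For $C_1$ large, this gives
$$\|Q_m(\mu_\tau-\sigma)\|\le n^{-2}. \tag{6.7}$$

By the Varshamov–Gilbert bound, there are at least $2^{m^s/8}$ patterns $\tau$, any two of which differ on at least one eighth of the cells. For small $c$, the function $c(\lambda^q/m)^a(\tau-\tau')w$ is $a$-Hölder with constant one on $\operatorname{supp}\sigma$, and so extends to a test function on $M$. Distinct patterns thus satisfy
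$$W_a(\mu_\tau,\mu_{\tau'})\gg m^{-a}e^{-C\sqrt{\log n}}. \tag{6.8}$$

Let $\mathbf P_\tau$ be the law of the sample under $\mu_\tau$, with the error either fixed or drawn once from a prior on $\mathcal E(\beta,B)$. Suppose that $m\to\infty$ and that, for one law $\mathbf P_*$ and all $\tau$,
$$\mathrm{KL}(\mathbf P_\tau,\mathbf P_*)\le m^s/100 . \tag{6.9}$$
Then Fano's inequality shows that every test between the patterns errs with average probability at least $1/2$; see Tsybakov (2009), Chapter 2. The risk is then at least a constant multiple of the right side of (6.8).

*The errors.* Use the kernels (3.5) with $e_j=1$ on $J_m$. Let $\mathbf P_*$ be the law of a sample from the density $f_*=Q_m(\sigma\nu_e)$, which is at least $1/2$. The density of $\mu_\tau\nu_e$ is
$$f_*+u+\sum_pe_pv_p .$$
Here $\|u\|\le n^{-2}$ by (6.7), $p$ runs over the sets $\{j,\bar j\}$ outside $J_m$, and
$$v_p=c_0\sum_{j\in p}\langle j\rangle^{-\beta}P_j\mu_\tau .$$
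The $v_p$ are real and orthogonal, and $\sum_p\|v_p\|_\infty\le1/2$. By (6.3),
$$\|v_p\|^2\ll\langle j\rangle^{D-k-s-2\beta}. \tag{6.10}$$

*Known error.* Take every $e_p=1$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence,
$$\mathrm{KL}(\mathbf P_\tau,\mathbf P_*)\le2n\Big\|u+\sum_pv_p\Big\|^2\ll1+nm^{D-s-2\beta}=1+m^s\,n/m^{\Lambda_0}.$$
Let $m$ be the least power of $1/\lambda$ with $m^{\Lambda_0}\ge C_2n$. For $C_2$ large, (6.9) holds. This proves the bound for $\mathcal R_n^0$. Since $\mathcal R_n\ge\mathcal R_n^0$, it also proves the bound for $\mathcal R_n$ when $s\ge k$.

*Unknown error, $s<k$.* Let the $e_p$ be independent fair signs, and let $m$ be the least power of $1/\lambda$ with $m^\Lambda\ge C_2n$. Define the matrix
$$\Omega_{pp'}=n\int v_pv_{p'}/f_* .$$
If $e'$ is an independent copy of $e$, then
$$1+\chi^2(\mathbf P_\tau,\mathbf P_*)=E\Big\{1+\int\frac{(u+\sum e_pv_p)(u+\sum e_p'v_p)}{f_*}\Big\}^n\ll E\exp(e^t\Omega e').$$
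As quadratic forms, $0\le\Omega\le2n\operatorname{diag}(\|v_p\|^2)$. By (6.10),
$$\|\Omega\|_{\rm op}\ll(n/m^\Lambda)\,m^{(s-k)/2}\to0,\qquad \operatorname{tr}\Omega^2\ll n^2m^{k+2(D-k-s-2\beta)}=m^s(n/m^\Lambda)^2 .$$
Since $\cosh t\le\exp(t^2/2)$, replacing first $e'$ and then $e$ by standard Gaussian vectors can only increase the last expectation. Thus, once $\|\Omega\|_{\rm op}\le1/2$,
$$E\exp(e^t\Omega e')\le\det(I-\Omega^2)^{-1/2}\le\exp(\operatorname{tr}\Omega^2).$$
This is first proved for finitely many $p$, and extends by dominated convergence. As $\mathrm{KL}\le\log(1+\chi^2)$, (6.9) holds for $C_2$ large, and (6.8) gives the result. □

### 6.5. Proofs for Section 4

**Proof of Proposition 4.1.** Here $\kappa=2$. Let $F,F'$ be the unions of arcs. The proof of Theorem 3.1 needs only $\mathcal H^2(\mathcal S_z)=0$ for almost every $z=(x,x')$. On a product of arcs, $\mathcal H^2$ is equivalent to the product of the length measures. By Fubini's theorem, it suffices that for $\mu$-almost every $x$, each sphere centred at $x$ meets $F'$ in zero length.

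Lift to $S^3$, where such spheres are made of hyperplane sections with normal $x$. Length on $F'$ is $\sigma$-finite, and distinct circles share at most two points. So only countably many circles meet $F'$ in positive length. Remove them. Distinct hyperplane sections share at most a circle, so only countably many of them meet the remainder in positive length.

Any other hyperplane meeting $F'$ in positive length contains a removed circle. Its normal then lies on a great circle determined by that circle. The exceptional $x$ therefore lie on countably many closed geodesics, and form a $\mu$-null set. □

**Proof of Proposition 4.2.** Let $\mathsf G_j$ be the Gram matrix of $P_j\mu$ and $P_j\mu'$, divided by $D_j$. Its entries are the integrals of $\varphi_j$ against the four products of $\mu$ and $\mu'$. We have
$$\Sigma_m=m^{2s-D}\sum_{j\in J_m}D_j\det\mathsf G_j,$$
and $\det\mathsf G_i=0$ whenever $\gamma_i\ne0$. We claim that $\Sigma_m\to0$.

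Fix $\tau>0$. As in Lemma 6.3, the indices with $D_j\le\tau m^{D-k}$ contribute $O(\tau^{1/(D-k)})$. For any other $j\in J_m$, choose $i$ with $\gamma_i\ne0$ and $|i-j|=o(m)$, uniformly in $j$. By the product form of $D_j$ given in the Appendix, $D_i\asymp D_j$ for large $m$.

The Appendix also shows that $|\varphi_i-\varphi_j|\ll|i-j|\,d$ at small distances $d$. Use this for $d\le\rho/m$, with $\rho\ge1$ fixed, and use (2.3) at larger distances. This gives
$$m^s\|\mathsf G_j-\mathsf G_i\|_{\rm op}\ll\rho^{s+1}|i-j|/m+\tau^{-1/2}\rho^{s-\kappa/2}.$$
The matrices $m^s\mathsf G_j$ are $O(\tau^{-1/2})$ by (6.3). Letting $m\to\infty$ and then $\rho\to\infty$ shows that $m^{2s}\det\mathsf G_j\to0$ uniformly over these $j$. Hence $\limsup\Sigma_m\ll\tau^{1/(D-k)}$, which proves the claim.

Take $a=\min(1,\kappa/2-s)$ in the proof of Theorem 3.2. By the first part of Lemma 6.4 and by (6.4),
$$|I_l|\ll l^{s-D/2}\|R_l\omega\|\to0 .$$
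Then (6.5) gives $\mu=\mu'$.

For the last assertion, fix $t$. By Weyl's character formula, with l'Hôpital's rule if $t$ is singular, $j\mapsto\chi_j(t)$ extends to an exponential polynomial on the weight lattice of $M$. It equals one at $j=0$. Its translates span a finite-dimensional space, so there is a finite set $J^*$ on which no translate vanishes identically. After a translation we may take $J^*\subset J$. Every set $j+J^*$ then contains an index with nonzero coefficient, so the distance in (4.1) is bounded. □

**Proof of Proposition 4.3.** For $x\ne y$ we have $\varphi_j(x,y)\to0$ as $\langle j\rangle\to\infty$. For axes this follows from (2.3). For rotations it follows from the theorem of Ragozin (1972) that the normalized Fourier coefficients of a continuous central measure on a compact simple Lie group tend to zero, applied to a conjugacy class.

By dominated convergence, $\mathsf G_j$ tends to the Gram matrix in $\ell^2(M)$ of the two families of atom masses. Infinitely many $\mathsf G_j$ are singular, so these families are proportional. Both sum to one, so $\mu=\mu'$.

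If only finitely many $\gamma_j$ are nonzero, the map $\mu\mapsto\mu\nu$ has finite rank. It therefore annihilates a nonzero finitely supported real measure, necessarily of total mass zero. The normalized positive and negative parts of this measure are the required laws. □

## Appendix: Estimates for characters

Standard facts on roots and characters are in Bröcker and tom Dieck (1985).

*The value of $\kappa$.* For axes, every nontrivial orbit has dimension $N-2$. For a rotation $x\ne\pm I$, consider the eigenspaces of $x+x^t$.

If there is more than one, the connected centralizer preserves a splitting of dimensions $p$ and $N-p$, with $p$ even when $N$ is even. The class then has dimension at least $p(N-p)$. If there is only one, then $N$ is even, the connected centralizer is $U(k)$, and the class has dimension $k(k-1)$. The tabulated values are attained by $\operatorname{diag}(1,-1,\dots,-1)$, by a plane rotation, or by a complex structure.

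*Proof of Lemma 2.1.* The bound on $\#J_m$ is immediate. Up to constants, $D_j$ is a product of $D-k$ nonconstant affine functions of $j$, each taking positive half-integer values on $J$. This is Weyl's dimension formula for rotations, and $D_j\asymp\langle j\rangle^{D-1}$ for axes. Hence $D_j\ll m^{D-k}$.

If $D_j\le\tau m^{D-k}$, some factor is $\ll\tau^{1/(D-k)}m$. A given factor takes a given value at $O(m^{k-1})$ points of $J_m$. This proves (2.2).

For axes, $\kappa=D-k$. Then (2.3) follows from the bound $|\varphi_j|\ll(1+\langle j\rangle d)^{-\kappa/2}$ for $0\le d\le\pi/2$; see Szegő (1975), Theorem 7.32.2.

For rotations, let $t$ lie in a maximal torus of $M$, and write $t^\alpha$ for the value of the root $\alpha$. There are $(D-k)/2$ positive roots. The class of $t$ has dimension twice the number of positive roots with $t^\alpha\ne1$. So the $(\kappa/2)$th largest of the numbers $|t^\alpha-1|$, $\alpha>0$, is a continuous function of $t$ that vanishes only at $I$. For $t=e^H$ near $I$, it is comparable to the $(\kappa/2)$th largest of the $|\alpha(H)|$, which is homogeneous in $H$ and positive for $H\ne0$. By compactness, for each $t$ there is a set $\mathsf A$ of $\kappa/2$ positive roots with
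$$|t^\alpha-1|\gg d(t,I),\qquad\alpha\in\mathsf A. \tag{A.1}$$

Let $u$ be a trigonometric polynomial with frequencies $\ll m$. By Bernstein's inequality, $|u|\ge\|u\|_\infty/2$ on some ball of radius $c/m$. That ball contains a point where $|t^\alpha-1|\gg1/m$. Therefore
$$\|u\|_\infty\ll m\,\|(t^\alpha-1)u\|_\infty. \tag{A.2}$$
By Weyl's character formula, $\chi_j\prod_{\alpha>0}(t^\alpha-1)$ is bounded by the order of the Weyl group. Removing the roots outside $\mathsf A$ one at a time by (A.2) gives
$$|\chi_j(t)|\prod_{\alpha\in\mathsf A}|t^\alpha-1|\ll m^{(D-k-\kappa)/2},\qquad j\in J_m .$$
Together with (A.1) and $|\chi_j|\le d_j\ll m^{(D-k)/2}$, this proves (2.3). □

*Dependence on $j$.* For rotations and small $H$, Kirillov's character formula reads
$$\varphi_j(e^H,I)=c(H)\int_M\exp\big(\sqrt{-1}\,\langle j+\rho_0,\operatorname{Ad}_xH\rangle\big)\,dx .$$
Here $\rho_0$ is half the sum of the positive roots, and $c(H)$ is bounded and independent of $j$; see Kirillov (2004). For axes, Laplace's integral gives $\varphi_j=E(\cos d+\sqrt{-1}\,U\sin d)^j$, where $|U|\le1$ and the law of $U$ does not depend on $j$. Both formulas imply $|\varphi_i-\varphi_j|\ll|i-j|\,d$ for small $d$.
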